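# Newton-type methods near critical solutions of constrained equations: flat and curved tangent directions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the constrained Gauss–Newton method near a singular solution of an equation with a closed convex constraint. The method starts at feasible points in a cone around a null direction of the Jacobian that is tangent to the constraint set. Izmailov and Solodov proved linear convergence with ratio 1/2 when this direction is feasible, the mapping is 2-regular in it, and one of three additional conditions holds. We replace feasibility and these conditions by a single flatness condition. We also replace 2-regularity by a weaker regularity condition, and Lipschitzian second-order smoothness by a Hölderian one. Flatness holds for every polyhedral set, which answers a question of those authors. It is also necessary for the one-step estimates behind the ratio 1/2 to hold for all smooth 2-regular mappings with the given null space. Without it, almost all feasible starting points can lead to other solutions. Suppose, however, that the tangent null directions lie on one line, along which the set is semialgebraic with finite curvature. Under the same smoothness and regularity, we then prove convergence without flatness and compute the exact ratio, which can be any number in (0,1). The convergence theorems also cover the LP-Newton method, and the Levenberg–Marquardt method with regularization at most of the order of the squared residual.

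**Keywords** Constrained equations · critical solutions · 2-regularity · Gauss–Newton method · Levenberg–Marquardt method · LP-Newton method · nonlinear complementarity problem

**Mathematics Subject Classification** 47J05 · 65K15 · 90C33

## 1 Introduction

At a singular solution Newton's method typically loses its superlinear rate but keeps a definite pattern. From a suitable starlike domain it converges linearly with ratio 1/2; see Griewank [9]. Izmailov, Kurennoy and Solodov [11] obtained this pattern for a class of perturbed Newton methods, assuming 2-regularity in a null direction of the Jacobian. A solution with such a direction is critical, so the Lipschitzian error bound fails there. Twice differentiability was relaxed to strong semismoothness of the derivative in [13, 7]. Constrained equations were treated in [8] for directions pointing into the interior of the constraint set, and piecewise smooth equations in [6].

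The closest earlier result is due to Izmailov and Solodov [12, Theorem 3.1]. It admits feasible directions that are not interior, under one of three geometric conditions recalled in Section 2. They ask in [12, Section 6] whether polyhedrality of the constraint set alone is enough.

We strengthen that theorem as follows.

- Theorem 3.1 gives the ratio 1/2 under weaker smoothness, regularity and geometric assumptions, called (S), (R) and (F). The direction need not be feasible, and the system need not be square. Condition (F) holds for all polyhedral sets, for semialgebraic convex cones at the vertex, and whenever the null space, placed at the solution, meets the relative interior of the set.
- Theorem 3.2 shows that no weaker geometric assumption gives the one-step estimates of either theorem for all smooth 2-regular mappings. Example 3.1 shows that without (F), convergence to the given solution can fail.
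- Theorem 3.3 dispenses with (F) when the tangent null directions lie on one line and the set has a second-order limit of finite curvature along it. It gives the exact ratio, which in general differs from 1/2.

Section 2 introduces the methods and assumptions. Section 3 contains the results for the Gauss–Newton method, and Section 4 transfers the convergence theorems to the other two methods. Section 5 treats complementarity problems, and Section 6 records what remains open.

Our notation is as follows. The norm in $\mathbb R^p$ is Euclidean. For a convex set $U$, $\operatorname{ri}U$ is its relative interior, and $T_U(u)=\operatorname{cl}\operatorname{cone}(U-u)$ is its tangent cone at $u\in U$. For each $v\in T_U(u)$, the set $U$ contains points $u+tv+o(t)$ as $t\to0+$. A set is semialgebraic if it is a finite union of sets given by finitely many polynomial equations and inequalities. The componentwise product of vectors is $x\circ y$.

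## 2 Problem setting and preliminaries

Let $\Phi:\mathbb R^p\to\mathbb R^m$, let $P\subset\mathbb R^p$ be closed and convex, and consider the problem
$$\Phi(u)=0,\qquad u\in P. \tag{1}$$
We translate the solution of interest to the origin and set
$$A=\Phi'(0),\qquad N=\ker A,\qquad T=T_P(0),\qquad D=N\cap T .$$
Thus $P\subset T$. We write $u=u_1+u_2$ with $u_1\in N^\perp$ and $u_2\in N$. Fix a unit vector $\bar v\in D$, and let
$$K_{\varepsilon,\delta}=\bigl\{u\bigm| 0<\|u\|\le\varepsilon,\ \bigl\|u/\|u\|-\bar v\bigr\|\le\delta\bigr\}.$$
The phrase "$u\to0$ along $\bar v$" means that $u\in P\setminus\{0\}$, $u\to0$, and $u/\|u\|\to\bar v$.

For a current iterate $u\in P$, put
$$r(u,z)=\Phi(u)+\Phi'(u)(z-u),\qquad \rho(u)=\inf_{z\in P}\|r(u,z)\| .$$
The constrained Gauss–Newton (GN), Levenberg–Marquardt (LM) and LP-Newton (LPN, [4]) methods take as the next iterate $u^+$ a point $z$ solving, respectively,
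$$\text{minimize }\|r(u,z)\|^2\ \text{ subject to } z\in P, \tag{2}$$
$$\text{minimize }\|r(u,z)\|^2+\sigma(u)\|z-u\|^2\ \text{ subject to } z\in P, \tag{3}$$
$$\text{minimize }\nu\ \text{ subject to }\|r(u,z)\|\le\nu\|\Phi(u)\|^2,\ \ \|z-u\|\le\nu\|\Phi(u)\|,\ \ z\in P. \tag{4}$$
The norms in (2) and (3) are Euclidean. Any norms may be used in (4).

The assumptions of [12, Theorem 3.1] are the following. The system is square, $\Phi$ is twice differentiable near $0$, and $\Phi''(u)-\Phi''(0)=O(\|u\|)$ on $P$. The direction $\bar v$ is feasible, that is, $t\bar v\in P$ for small $t>0$. The mapping is 2-regular in this direction:
$$\operatorname{im}A+\Phi''(0)[\bar v,N]=\mathbb R^p .$$
Finally, one of these conditions holds:

- (i) $N\cap K_{\varepsilon,\delta}\subset P$ for some $\varepsilon,\delta>0$;
- (ii) $P\cap K_{\varepsilon,\delta}\subset N$ for some $\varepsilon,\delta>0$;
- (iii) $P$ is polyhedral and $N\cap P\subset\operatorname{span}\{\bar v\}$.

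The conclusion is that on some set $P\cap K_{\bar\varepsilon,\bar\delta}$ the GN iterate is unique and satisfies
$$u_1^+=O(\|u\|^2),\qquad u_2^+=\tfrac12u_2+O(\|u_1\|+\|u\|^2). \tag{5}$$
Moreover, GN sequences started in a small enough set $P\cap K_{\varepsilon,\delta}$ stay in a prescribed $K_{\hat\varepsilon,\hat\delta}$ and converge to $0$ with ratio 1/2.

We now state our assumptions, beginning with smoothness.

**(S)** $\Phi$ is continuously differentiable near $0$. There exist $\alpha\in(0,1]$ and a continuous positively homogeneous mapping $B:\mathbb R^p\to\mathbb R^{m\times p}$ such that
$$\Phi'(u)=A+B(u)+O(\|u\|^{1+\alpha})\quad\text{as } u\to0\text{ in }P.$$

The smoothness assumed in [12] gives (S) with $\alpha=1$ and $B(u)=\Phi''(0)[u]$. Condition (S) also holds if $\Phi''$ is Hölder-continuous, or if $\Phi'$ is strongly semismooth at $0$ (see [5, Section 7.4]).

Integration over $[0,u]\subset P$ gives $\Phi(u)=Au+\frac12B(u)u+O(\|u\|^{2+\alpha})$. Hence, with $t=\|u\|$, and uniformly in $z$,
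$$r(u,z)=Az+B(u)\bigl(z-\tfrac12u\bigr)+O\bigl(t^{1+\alpha}(t+\|z\|)\bigr),\qquad \Phi(u)=O(\|u_1\|+t^2). \tag{6}$$

The other two assumptions involve a fixed linear subspace $L$ with $D\subset L\subset N$.

**(R)** $B(\bar v)h\notin\operatorname{cl}(AT)$ for all $h\in L\setminus\{0\}$.

For $m=p$, counting dimensions shows that 2-regularity means $B(\bar v)h\notin\operatorname{im}A$ for all $h\in N\setminus\{0\}$. It therefore implies (R) for every $L$. The converse fails; see Example 5.1.

For $M>0$, let $P^M=\{u\in P\mid\|u_1\|\le M\|u\|^2\}$. We call a unit vector $v$

- *parabolic* if $u^k/\|u^k\|\to v$ for some $M$ and some nonzero $u^k\in P^M$ with $u^k\to0$;
- *flat* if there are $z(t)\in P$ with $z(t)=tv+o(t)$ and $z_1(t)=o(t^2)$ as $t\to0+$.

These notions express that $P$ bends away from $N$ with finite and with zero curvature, respectively. Feasible directions in $N$ are flat, flat directions are parabolic, and parabolic directions belong to $D$. For $u\ne0$, define
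$$e(u)=\min_{z\in P}\left(\frac{\|z_1\|}{\|u\|^2}+\frac{\|z-u/2\|}{\|u\|}\right)+\frac{\operatorname{dist}(u,L)}{\|u\|}. \tag{7}$$

**(F)** The direction $\bar v$ is flat. There is $\delta_0>0$ such that, for every $M>0$, there is $\beta>0$ with $e(u)=O(\|u\|^\beta)$ as $u\to0$ in $P^M\cap K_{1,\delta_0}$.

This flatness condition depends on $\Phi$ only through $N$. Proposition 3.1 gives ways to verify it without computing $e$.

## 3 Constrained Gauss–Newton method

We first show that some geometric assumption is indispensable. In [12, Examples 3.1 and 3.2] the perturbed Newton framework does not apply, but the iterates still converge to the solution in question. In the next example they do not.

*Example 3.1* Let $p=m=3$, $u=(x,s,y)$, and
$$\Phi(u)=(x-y^2,\ s^2/2,\ sy),\qquad P=\{u\mid x\ge y^2\},\qquad\bar v=(0,1,0).$$
Then $N=\{u\mid x=0\}$, the mapping $\Phi$ is 2-regular in the feasible direction $\bar v$, and $N\cap P=\operatorname{span}\{\bar v\}$. Of the assumptions of [12, Theorem 3.1] in case (iii), only polyhedrality is missing.

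Let $sy\ne0$. For $z=(X,S,Y)$ we have
$$r(u,z)=\bigl(X-2yY+y^2,\ \ s(S-s/2),\ \ sY+yS-sy\bigr).$$
On $P$ the first component is at least $(Y-y)^2$, so $X=Y^2$ at a solution of (2). Put $S=\omega s$, $Y=(1-\lambda)y$, and $\theta=y^2/s^2$. It remains to minimize the strictly convex function
$$\theta^2\lambda^4+(\omega-1/2)^2+\theta(\omega-\lambda)^2 .$$
The stationarity conditions are $\omega=\lambda+2\theta\lambda^3$ and $\omega=1/2-2\theta^2\lambda^3$. Hence
$$\lambda+2(\theta+\theta^2)\lambda^3=1/2,\qquad 0<\lambda<\omega<1/2,$$
and $\lambda$ is a decreasing function of $\theta$.

Along the GN sequence, $\theta_{k+1}\ge4(1-\lambda_k)^2\theta_k>\theta_k$. Thus $\lambda_k\le\lambda_0<1/2$, and $\theta_k$ grows at least geometrically. Since $\lambda_k\le(4\theta_k^2)^{-1/3}$, the series $\sum\lambda_k$ converges. Therefore
$$s_k\to0,\qquad y_k\to y_*=y_0\prod_k(1-\lambda_k)\ne0 .$$
So from every feasible starting point with $s_0y_0\ne0$, the method converges to a solution $(y_*^2,0,y_*)$ different from $0$. Here all unit vectors in $N$ are parabolic, but only $\pm\bar v$ are flat.

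We next identify classes of sets satisfying (F). In all of them one may take $L=\operatorname{span}D$, for which (R) is weakest.

**Proposition 3.1** *Let $P$ be closed and convex, let $0\in P$, let $\bar v\in D$ be a unit vector, and let $L$ be any subspace with $D\subset L\subset N$.*

*(a) Condition (F) holds if, for some $\kappa,\varepsilon_0,\delta_0>0$,*
$$\operatorname{dist}(u,P\cap N)\le\kappa\|u_1\|\quad\text{for all }u\in P\cap K_{\varepsilon_0,\delta_0}. \tag{8}$$
*Estimate (8) holds if $P$ is polyhedral, if $N\cap\operatorname{ri}P\neq\emptyset$, and under each of (i)–(iii).*

*(b) Let $P$ be semialgebraic. Then (F) holds if and only if $\bar v$ is parabolic and all parabolic directions in some neighborhood of $\bar v$ are flat. In particular, (F) holds if $T_{P\cap N}(0)=D$, as is the case when $P$ is a cone.*

*Proof* (a) Assume (8). Take $y(t)\in P$ with $y(t)=t\bar v+o(t)$. Since $y_1(t)=o(t)$, the projection of $y(t)$ onto $P\cap N$ is again $t\bar v+o(t)$. Thus $\bar v$ is flat.

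In (7), let $z$ be half the projection of $u$ onto $P\cap N$. Then
$$z\in P\cap N\subset L,\qquad\|z-u/2\|\le\kappa\|u_1\|/2,\qquad\operatorname{dist}(u,L)\le\kappa\|u_1\|. \tag{9}$$
This gives (F) with $\beta=1$.

Hoffman's lemma [10] bounds the distance to the solution set of a consistent linear system by a constant times its residual. For polyhedral $P$, apply it to the inequalities defining $P$ together with $u_1=0$. This yields (8), and covers (iii). Under (ii), estimate (8) is trivial. Under (i) it holds with $\kappa=1$, because $u\in K_{\varepsilon,\delta}$ with $\delta<1$ implies $u_2\in K_{\varepsilon,3\delta}$.

The remaining case follows by a standard argument. Let $a\in N$, and suppose that $P$ contains the ball in $E=\operatorname{span}P$ with center $a$ and radius $s>0$. For $u\in P$, let $w$ be its projection onto $N\cap E$. Then $d=\|w-u\|=O(\|u_1\|)$ by Hoffman's lemma. If $d=0$, then $u\in P\cap N$. Otherwise the point
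$$\frac{sw+da}{s+d}=\frac{s}{s+d}\,u+\frac{d}{s+d}\Bigl(a+\frac sd(w-u)\Bigr)$$
belongs to $P\cap N$, and for bounded $u$ it is within $O(d)$ of $u$.

(b) We use two facts from semialgebraic geometry [1, 3]. First, taking suprema and infima of semialgebraic functions over semialgebraic families of sets preserves semialgebraicity. Second, a semialgebraic function of $t>0$ either vanishes for all small $t$, or equals $at^\beta+o(t^\beta)$ with $a\ne0$ and rational $\beta$.

Suppose that $\bar v$ is parabolic and that all parabolic $v$ with $\|v-\bar v\|\le\delta_0$ are flat. Fix $M$, and set
$$f(t)=\sup\{e(u)\mid u\in P^M\cap K_{t,\delta_0}\},\qquad\sup\emptyset=0 .$$
This function is semialgebraic, and the choice $z=0$ in (7) shows that $f\le3/2$.

Any sequence $u^k\to0$ in $P^M\cap K_{1,\delta_0}$ has a subsequence whose directions converge to a flat $v\in D\subset L$. Using the points $z(\|u^k\|/2)$ from the definition of a flat direction, we get $e(u^k)\to0$ on this subsequence. Hence $f(t)\to0$, and so $f(t)=O(t^\beta)$ for some $\beta>0$. This is (F).

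Conversely, assume (F). Let $v$ be parabolic, with $\|v-\bar v\|<\delta_0$ and defining sequence $\{u^k\}$. Since $e(u^k)\to0$, the semialgebraic function
$$t\mapsto\min_{z\in P}\bigl(\|z_1\|/t^2+\|z-tv\|/t\bigr)$$
tends to zero along $t=\|u^k\|/2$. It therefore tends to zero as $t\to0+$, so $v$ is flat.

Finally, every unit vector in $T_{P\cap N}(0)$ is flat, which gives the last assertion. □

To prepare for Section 4, we allow inexact GN steps. Fix $c\ge0$ and any norm in $\mathbb R^m$. A point $u^+\in P$ is *admissible* for $u$ if
$$\|r(u,u^+)\|\le\rho(u)+c\|\Phi(u)\|\,\|u\|. \tag{10}$$
A sequence is admissible if each $u^{k+1}$ is admissible for $u^k$. The GN method corresponds to $c=0$ and the Euclidean norm. All estimates below are uniform over admissible points, and we write $t=\|u\|$ and $t_k=\|u^k\|$.

**Proposition 3.2** *Assume (S) and (R). There exist $\bar\varepsilon,\bar\delta,C>0$ such that, for $u\in P\cap K_{\bar\varepsilon,\bar\delta}$, we have $\Phi(u)\ne0$ and*
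$$\|z_1\|+t\|z\|\le C(\|r(u,z)\|+t^2)\quad\text{for all }z\in P. \tag{11}$$
*For such $u$, the infimum $\rho(u)$ is attained, and every admissible $u^+$ satisfies*
$$\|u_1^+\|\le Ct^2,\qquad\|u^+\|\le Ct. \tag{12}$$
*If $\bar v$ is flat, then $u^+/t\to\bar v/2$ as $u\to0$ along $\bar v$.*

*Proof* Suppose that $\Phi(u^k)=0$ for some $u^k\to0$ along $\bar v$. Then $Au^k/t_k^2\to-B(\bar v)\bar v/2$, so this limit lies in $\operatorname{cl}(AT)$. This contradicts (R).

We claim that, for some $\mu,\bar\varepsilon,\bar\delta>0$,
$$\|Az+B(u)z\|\ge\mu(\|z_1\|+t\|z\|)\quad\text{for all }z\in T,\ u\in P\cap K_{\bar\varepsilon,\bar\delta}. \tag{13}$$
Otherwise there are $u^k\to0$ along $\bar v$ and $z^k\in T$ with
$$\|z_1^k\|+t_k\|z^k\|=1,\qquad Az^k+B(u^k)z^k\to0 .$$
On a subsequence, $z_1^k\to\xi\in N^\perp$ and $t_kz^k\to h\in D$, with $\|\xi\|+\|h\|=1$. Then $B(\bar v)(-h)=A\xi\in\operatorname{cl}(AT)$. By (R) we get $h=0$, and then $\xi=0$, a contradiction.

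For small $\bar\varepsilon$, (6) and (13) imply (11). Thus $\|r(u,\cdot)\|$ has bounded level sets on $P$ and attains its infimum. Since $\rho(u)\le\|r(u,0)\|=O(t^2)$, the right-hand side of (10) is $O(t^2)$. So (12) follows from (11), after enlarging $C$.

Now let $u^k\to0$ along $\bar v$, and let $z^k\in P$ satisfy $(z_1^k/t_k^2,\ z^k/t_k)\to(\xi,h)$. Then $h\in D$ and $A\xi\in\operatorname{cl}(AT)$, and (6) gives
$$r(u^k,z^k)/t_k^2\to A\xi+B(\bar v)(h-\bar v/2),\qquad\|\Phi(u^k)\|\,t_k=o(t_k^2). \tag{14}$$

If $\bar v$ is flat, the choice $z^k=z(t_k/2)$ shows that $\rho(u^k)=o(t_k^2)$. For admissible $z^k$, the pairs $(z_1^k/t_k^2,\ z^k/t_k)$ are bounded by (12). By (10) and (14), each accumulation point satisfies $A\xi+B(\bar v)(h-\bar v/2)=0$. As $h-\bar v/2\in L$, condition (R) forces $h=\bar v/2$. □

We can now prove the main result. Bounding $\rho(u)$ by means of a feasible comparison point is an idea from [12, Proposition 3.1], and summing the changes of direction follows [9, 11]. Unlike those arguments, ours does not use the unconstrained Newton step, which need not exist under (R).

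**Theorem 3.1** *Let $P$ be closed and convex, let $0$ solve (1), and let $\bar v\in D$ be a unit vector. Assume (S), and assume that (R) and (F) hold with the same subspace $L$. Then there exist $\bar\varepsilon,\bar\delta>0$ such that admissible points exist for every $u\in P\cap K_{\bar\varepsilon,\bar\delta}$, and the following assertions hold.*

*(a) We have $u^+=u/2+o(\|u\|)$ as $u\to0$ along $\bar v$. For every $M>0$, there is $\gamma\in(0,1]$ such that*
$$u_1^+=O(\|u\|^{2+\gamma}),\qquad u^+=u/2+O(\|u\|^{1+\gamma}) \tag{15}$$
*as $u\to0$ in $P^M\cap K_{\bar\varepsilon,\bar\delta}$.*

*(b) Given $\hat\varepsilon,\hat\delta>0$, there exist $\varepsilon,\delta>0$ with the following property. From any $u^0\in P\cap K_{\varepsilon,\delta}$, admissible steps can be taken indefinitely. Every resulting sequence stays in $P\cap K_{\hat\varepsilon,\hat\delta}$ and satisfies $\|u^{k+1}\|\le\frac34\|u^k\|$. Moreover, for some $w\in D\setminus\{0\}$ and $\gamma>0$,*
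$$u^k=2^{-k}w+O(2^{-(1+\gamma)k}),\qquad u_1^k=O(2^{-(2+\gamma)k}). \tag{16}$$
*In particular, $\|u^{k+1}\|/\|u^k\|\to1/2$.*

*(c) If (8) holds, then, as $u\to0$ in $P\cap K_{\bar\varepsilon,\bar\delta}$,*
$$\rho(u)+\|u_1^+\|+\|u\|\,\|u^+-u/2\|=O\bigl(\|u\|\,\|u_1\|+\|u\|^{2+\alpha}\bigr). \tag{17}$$

*Proof* Take $\delta_0$ from (F). If (8) is assumed, reduce $\delta_0$ so that it serves in (8) as well. By Proposition 3.2, we can choose $\bar\varepsilon\le1$ and $\bar\delta\le\delta_0$ so that, for $u\in P\cap K_{\bar\varepsilon,\bar\delta}$,
$$t/4\le\|u^+\|\le3t/4,\qquad u^+\in P^{M_0}\cap K_{\bar\varepsilon,\delta_0},\qquad\text{where }M_0=16C. \tag{18}$$
By (R), continuity of $B$, and compactness of the unit sphere of $L$, we can also ensure that, for some $\mu>0$ and all these $u$,
$$\operatorname{dist}(B(u)h,AT)\ge\mu t\|h\|\quad\text{for all }h\in L .$$

Let $d=u^+-u/2$, and let $h$ be the projection of $d$ onto $L$. Then
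$$\|d-h\|\le\ell:=\operatorname{dist}(u,L)+\operatorname{dist}(u^+,L).$$
Since $Au^+\in AT$, expansion (6) gives
$$\mu t\|h\|\le\|Au^++B(u)h\|=O\bigl(\|r(u,u^+)\|+t\ell+t^{2+\alpha}\bigr).$$
The same bound follows for $t\|d\|$. By (6) it then holds for $\|Au^+\|$, and hence for $\|u_1^+\|$. Using (10), we obtain
$$\|u_1^+\|+t\|u^+-u/2\|=O\bigl(\rho(u)+t\|u_1\|+t\ell+t^{2+\alpha}\bigr). \tag{19}$$
Also by (6), uniformly in $z\in P$,
$$\rho(u)\le\|r(u,z)\|=O\bigl(\|z_1\|+t\|z-u/2\|+t^{2+\alpha}\bigr). \tag{20}$$

(a) The first assertion is part of Proposition 3.2. For the second, we may assume $M\ge M_0$. By (18), condition (F) then applies to both $u$ and $u^+$, so $\ell=O(t^{1+\beta})$. With the minimizer $z$ from (7), estimate (20) gives $\rho(u)=O(t^{2+\beta}+t^{2+\alpha})$. Now (19) yields (15) with $\gamma=\min\{\alpha,\beta\}$.

(b) Apply (15) with $M=M_0$, together with the elementary inequality
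$$\bigl\|x/\|x\|-y/\|y\|\bigr\|\le2\|x-y\|/\|y\| .$$
We obtain $\varepsilon_1\in(0,\bar\varepsilon]$ and $C_1>0$ such that
$$\left\|\frac{u^+}{\|u^+\|}-\frac u{\|u\|}\right\|\le C_1t^\gamma\quad\text{for all }u\in P^{M_0}\cap K_{\varepsilon_1,\bar\delta}. \tag{21}$$

We may assume $\hat\varepsilon\le\varepsilon_1$ and $\hat\delta\le\bar\delta$. By Proposition 3.2, there are $\varepsilon\le\hat\varepsilon$ and $\delta\le\hat\delta$ such that $u^0\in P\cap K_{\varepsilon,\delta}$ implies $u^1\in K_{\varepsilon,\hat\delta/2}$. Reduce $\varepsilon$ so that also
$$C_1\varepsilon^\gamma\sum_{j\ge1}(3/4)^{\gamma j}\le\hat\delta/2 .$$

Suppose that $u^0,\dots,u^k\in P\cap K_{\hat\varepsilon,\hat\delta}$. Then $u^{k+1}$ exists, and (18) gives $t_j\le(3/4)^j\varepsilon$ and $u^j\in P^{M_0}\setminus\{0\}$ for $1\le j\le k+1$. Summing (21) over $j=1,\dots,k$ shows that $u^{k+1}\in K_{\hat\varepsilon,\hat\delta}$. By induction, the whole sequence stays in this set.

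The nonzero vectors $w^k=2^ku^k$ satisfy $\|w^{k+1}-w^k\|=O(t_k^\gamma\|w^k\|)$ by (15), and $\sum t_k^\gamma<\infty$. Hence they are bounded, bounded away from zero, and convergent. Their limit $w$ lies in $D$, since $w^k\in T$ and $u^k\in P^{M_0}$. It follows that $t_k=O(2^{-k})$, and summing the increments gives $w^k-w=O(2^{-\gamma k})$. Together with (15), this proves (16).

(c) Use the point $z$ from (9) in (20) to get $\rho(u)=O(t\|u_1\|+t^{2+\alpha})$. By (8), (12) and (18),
$$\ell\le\kappa(\|u_1\|+\|u_1^+\|)=O(\|u_1\|+t^2).$$
Substitution into (19) gives (17). □

*Remark 3.1* If $m=p$ and $\Phi$ is 2-regular in the direction $\bar v$, the proof of (13) works with $\mathbb R^p$ in place of $T$. Then $\Phi'(u)$ is nonsingular on $P\cap K_{\bar\varepsilon,\bar\delta}$ for small $\bar\varepsilon,\bar\delta$, and the GN iterate is unique. Since (17) with $\alpha=1$ implies (5), Theorem 3.1 and Proposition 3.1(a) contain the theorem of [12] recalled in Section 2.

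They also show that the second requirement in (iii) can be deleted. For every polyhedral $P$, the bound on $\rho(u)$ in (17) with $\alpha=1$ is the estimate [12, (14)] that was left open. Finally, Theorem 3.1 covers [12, Example 3.2], with $\alpha=1/3$.

The next result shows that, for the class of smooth 2-regular mappings, (F) with $L=N$ is exactly the geometric condition for assertion (a) of Theorem 3.1. One quadratic mapping suffices as a test.

**Theorem 3.2** *Let $P$ be closed and convex with $0\in P$, let $N$ be any subspace, and let $\bar v\in N\cap T$ be a unit vector. The mapping*
$$\Phi(u)=u_1+\langle\bar v,u\rangle u_2$$
*has $\ker\Phi'(0)=N$ and is 2-regular in the direction $\bar v$. If its GN iterates satisfy either (5) or assertion (a) of Theorem 3.1, for some $\bar\varepsilon,\bar\delta>0$, then (F) holds with $L=N$.*

*Proof* Here $Ah=h_1$ and
$$B(u)h=\langle\bar v,u\rangle h_2+\langle\bar v,h_2\rangle u_2\in N .$$
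On $N$ we have $B(\bar v)h=h+\langle\bar v,h\rangle\bar v$, which is a bijection of $N$. This proves 2-regularity.

The remainder in the first formula of (6) vanishes. Since $0\in P$, optimality in (2) gives $\langle r(u,u^+),\Phi'(u)u^+\rangle\le0$. By orthogonality and (12),
$$\|u_1^+\|^2\le-\bigl\langle B(u)(u_2^+-u_2/2),\,B(u)u_2^+\bigr\rangle=O\bigl(t^3\|u_2^+-u_2/2\|\bigr). \tag{22}$$

Under either hypothesis, $u_2^+-u_2/2=o(t)$ as $u\to0$ along $\bar v$. By (22), $u_1^+=o(t^2)$. Applying this to points $2s\bar v+o(s)\in P$, with $s\to0+$, shows that $\bar v$ is flat.

Under either hypothesis, for each $M$ we also have $u_2^+-u_2/2=O(t^{1+\gamma})$ on $P^M\cap K_{\bar\varepsilon,\bar\delta}$, with some $\gamma\in(0,1]$. By (22), $u_1^+=O(t^{2+\gamma/2})$ there. Taking $z=u^+$ in (7) gives $e(u)=O(t^{\gamma/2})$. □

In Example 3.1 the iterates turn within the two-dimensional cone $D$. We now show that when $D$ lies on a line, finite curvature changes only the ratio. Consider the rescaled sets
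$$P_t=\{z_1/t^2+z_2/t\mid z\in P\},\qquad t>0 .$$
They *converge* to $\Gamma$ as $t\to0+$ if two conditions hold. Each point of $\Gamma$ is a limit of points $y(t)\in P_t$, and $\Gamma$ contains every limit of points $y^k\in P_{t_k}$ with $t_k\to0+$. This is a variant of the second-order tangent sets of [2, Section 3.2], in which corrections of order $o(t)$ within $N$ are allowed.

The limit always exists for semialgebraic $P$. Indeed, for each $y$, the function $t\mapsto\operatorname{dist}(y,P_t)$ is then bounded and semialgebraic, so it has a limit at $0$.

**Theorem 3.3** *Let $P$ be closed and convex, let $0$ solve (1), and let $\bar v\in D$ be a unit vector with $D\subset\operatorname{span}\{\bar v\}$. Assume (S), and assume (R) with $L=\operatorname{span}\{\bar v\}$. Suppose that one of the following holds:*

*(a) $\bar v$ is flat (for example, feasible);*

*(b) $\bar v$ is parabolic, and the sets $P_t$ converge to some $\Gamma$ (the convergence is automatic for semialgebraic $P$).*

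*In case (a), set $\bar\tau=1/2$. In case (b), set $b=B(\bar v)\bar v$ and $\Xi=\{A\xi\mid\xi\in N^\perp,\ \xi+\bar v\in\Gamma\}$. Then the function*
$$\varphi(\tau)=\operatorname{dist}\bigl((1/2-\tau)b,\ \tau^2\Xi\bigr),\qquad\tau>0, \tag{23}$$
*with distance measured in the norm of (10), has a unique minimizer $\bar\tau$, and $\bar\tau\in(0,1)$.*

*In both cases, given $\hat\varepsilon,\hat\delta>0$, there exist $\varepsilon,\delta>0$ such that admissible steps can be taken indefinitely from any $u^0\in P\cap K_{\varepsilon,\delta}$. Every resulting sequence stays in $P\cap K_{\hat\varepsilon,\hat\delta}$, the norms $\|u^k\|$ decrease to zero, and*
$$u^k/\|u^k\|\to\bar v,\qquad\|u^{k+1}\|/\|u^k\|\to\bar\tau .$$

*Proof* We first show that
$$u^+/\|u\|\to\bar\tau\bar v\quad\text{as }u\to0\text{ along }\bar v. \tag{24}$$
In case (a), this is Proposition 3.2.

In case (b), the set $\Gamma$ is closed and convex and contains $0$. Write its elements as $\xi+h$ with $\xi\in N^\perp$ and $h\in N$. They satisfy $A\xi\in\operatorname{cl}(AT)$ and $h\in D\subset\operatorname{span}\{\bar v\}$. For $\lambda>0$, the map $\xi+h\mapsto\lambda^2\xi+\lambda h$ takes $P_t$ onto $P_{t/\lambda}$, so it preserves $\Gamma$. Since $\bar v$ is parabolic, $\Gamma$ contains a point $\bar\xi+\bar v$ with $\bar\xi\in N^\perp$.

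It follows that (23) is finite, and that it is the restriction to $\tau>0$ of the convex extended-real-valued function
$$\varphi(\tau)=\inf\{\|A\xi+(\tau-1/2)b\|\mid\xi\in N^\perp,\ \xi+\tau\bar v\in\Gamma\},\qquad\tau\in\mathbb R .$$
The infimum is attained when it is finite. By (R), $\varphi(\tau)>0$ for $\tau\ne1/2$.

*No $\tau\le0$ is a minimizer.* Let $\xi_0$ attain $\varphi(0)$. All positive multiples of $\xi_0$ lie in $\Gamma$, so $\xi_0$ is a recession direction of $\Gamma$. Thus $(1-2\tau)\xi_0+\tau^2\bar\xi+\tau\bar v\in\Gamma$ for $\tau\in(0,1/2)$, and
$$\varphi(\tau)\le(1-2\tau)\varphi(0)+\tau^2\|A\bar\xi\| .$$
This is less than $\varphi(0)$ for small $\tau>0$, and the claim follows by convexity.

*No $\tau\ge1$ is a minimizer.* For $\tau>0$, write
$$\varphi(\tau)=\tau^2\psi(g(\tau)),\qquad g(\tau)=\frac1\tau-\frac1{2\tau^2},\qquad\psi(s)=\operatorname{dist}(-sb,\Xi).$$
The function $\psi$ is convex and Lipschitz-continuous, and $g'(1)=0$. Hence $\varphi$ is differentiable at $1$, with $\varphi'(1)=2\varphi(1)>0$. The claim again follows by convexity.

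*There is at most one minimizer.* Otherwise $\varphi$ equals a constant $a>0$ on a nontrivial subinterval of $(0,1)$. There $g$ is strictly increasing and $1/\tau=1+\sqrt{1-2g(\tau)}$. So
$$\psi(s)=a\bigl(2-2s+2\sqrt{1-2s}\bigr)$$
on a nontrivial interval. This function is strictly concave, which contradicts the convexity of $\psi$.

Now let $u^k\to0$ along $\bar v$, and let $z^k$ be admissible for $u^k$. By (12), the pairs $(z_1^k/t_k^2,\ z^k/t_k)$ are bounded. Each accumulation point has the form $(\xi,\tau\bar v)$ with $\xi+\tau\bar v\in\Gamma$.

Every point of $\Gamma$ is a limit of points of $P_{t_k}$, so (14) gives $\limsup\rho(u^k)/t_k^2\le\inf\varphi$. By (10) and (14),
$$\varphi(\tau)\le\|A\xi+(\tau-1/2)b\|\le\inf\varphi .$$
Therefore the minimizer $\bar\tau$ exists and equals $\tau$. This proves (24).

The rest of the proof applies to both cases. By (24), we can reduce $\bar\varepsilon$ and $\bar\delta$ so that, on $P\cap K_{\bar\varepsilon,\bar\delta}$,
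$$\bar\tau t/2\le\langle\bar v,u^+\rangle\le\|u^+\|\le(1+\bar\tau)t/2. \tag{25}$$
Let $u\to0$ in this set, not necessarily along $\bar v$. By (12) and (25), every accumulation point of $u^+/\|u^+\|$ is a unit vector in $D$ having positive inner product with $\bar v$. It must be $\bar v$.

Take $\delta=\min\{\bar\delta,\hat\delta\}$. For small enough $\varepsilon\le\min\{\bar\varepsilon,\hat\varepsilon\}$, admissible steps then map $P\cap K_{\varepsilon,\delta}$ into itself. By (25), $\|u^k\|$ decreases to zero. Hence $u^k/\|u^k\|\to\bar v$, and (24) gives the ratio. □

*Example 3.2* For $a>0$ and $q\in\{0,a\}$, let
$$\Phi(x,y)=(x-qy^2/2,\ y^2/2),\qquad P=\{(x,y)\mid x\ge ay^2/2\},\qquad\bar v=(0,1).$$
Here $P_t=P$, $\Xi=[a/2,\infty)\times\{0\}$, and $b=(-q,1)$. Theorem 3.3(b) applies to the GN method.

If $q=0$, then $\varphi(\tau)^2=a^2\tau^4/4+(\tau-1/2)^2$. Its minimizer is the root $\tau_a$ of $a^2\tau^3+2\tau-1=0$, in agreement with the direct computation in [12, Example 3.1].

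If $q=a$, then $\varphi(\tau)^2=a^2(1-\tau)^4/4+(\tau-1/2)^2$, and $\bar\tau=1-\tau_a$. As $a$ varies, $\tau_a$ covers $(0,1/2)$. Together with the flat case, this shows that every ratio in $(0,1)$ occurs.

## 4 Constrained Levenberg–Marquardt and LP-Newton methods

As in [12, Section 4], we compare these methods with a minimizer of the linearized residual. Assume (S) and (R), and apply Proposition 3.2 with $c=0$. For $u\in P\cap K_{\bar\varepsilon,\bar\delta}$, let $z^*$ attain $\rho(u)$, in the residual norm used by the method in question. Then $z^*-u=O(\|u\|)$.

Let $0\le\sigma(u)=O(\|\Phi(u)\|^2)$. Subproblem (3) is solvable by (11), and any solution satisfies
$$\|r(u,u^+)\|\le\rho(u)+\sqrt{\sigma(u)}\,\|z^*-u\|=\rho(u)+O(\|\Phi(u)\|\,\|u\|).$$

Subproblem (4) is solvable because $\Phi(u)\ne0$. Testing it with $z^*$ shows that any solution satisfies
$$\|r(u,u^+)\|\le\max\{\rho(u),\ \|\Phi(u)\|\,\|z^*-u\|\}\le\rho(u)+O(\|\Phi(u)\|\,\|u\|).$$

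Both methods therefore take admissible steps on $P\cap K_{\bar\varepsilon,\bar\delta}$, for some fixed $c$. The theorems of Section 3 allow us to confine the iterates to this set, which proves the following.

**Corollary 4.1** *Under the assumptions of Theorem 3.1 or Theorem 3.3, the respective conclusions hold for the LPN method, and for the LM method with $0\le\sigma(u)=O(\|\Phi(u)\|^2)$.*

If the assumptions hold in all tangent null directions, the restriction on the direction of $u^0$ can be removed for these two methods.

**Corollary 4.2** *Suppose that $D\neq\{0\}$ and that every unit vector in $D$ satisfies the assumptions of Theorem 3.1 or Theorem 3.3. Consider the LPN method, or the LM method with $\sigma(u)=\|\Phi(u)\|^2$. From every $u^0\in P$ close enough to $0$, the method either terminates at $0$ or converges to $0$. In the latter case the rate is quadratic, or linear with the ratio given by one of those theorems.*

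*Proof* The unit vectors in $T$ form a compact set. Hence there are $\varepsilon,\theta>0$ such that finitely many of the convergence domains from Corollary 4.1 cover
$$U=\{u\in P\mid0<\|u\|\le\varepsilon,\ \|u_1\|\le\theta\|u\|\}.$$

Let $u\in P\setminus U$ be small and nonzero. Then $\|\Phi(u)\|$ lies between two positive constant multiples of $t$. Since $r(u,0)=O(t^2)$, testing (3) or (4) with $z=0$ gives $r(u,u^+)=O(t^2)$ and $u^+=O(t)$. By (6), $u_1^+=O(t^2)$.

Thus either $u^+\in U$, or $\|u^+\|\le\|u_1^+\|/\theta=O(t^2)$. A sequence started close enough to $0$ therefore enters $U$, terminates at $0$, or converges quadratically. □

## 5 A smooth constrained reformulation of the nonlinear complementarity problem

Let $F:\mathbb R^n\to\mathbb R^n$ have a Hölder-continuous second derivative near a solution $\bar x$ of
$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0 .$$
Following [8, 12], write this problem as (1) with
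$$\Phi(x,y)=(F(x)-y,\ x\circ y),\qquad P=\mathbb R_+^{2n}.$$
We take $A$, $B$, $N$, $T$ and $D$ at $\bar u=(\bar x,F(\bar x))$. In this section subscripts denote coordinates. For $h=(\xi,\eta)$ and $\bar v=(\bar\xi,\bar\eta)$,
$$Ah=\bigl(F'(\bar x)\xi-\eta,\ F(\bar x)\circ\xi+\bar x\circ\eta\bigr),\qquad B(\bar v)h=\bigl(F''(\bar x)[\bar\xi,\xi],\ \bar\eta\circ\xi+\bar\xi\circ\eta\bigr).$$

Since $P$ is polyhedral, (F) holds for every unit $\bar v\in D$. To apply Theorem 3.1 and Corollary 4.1, only (R) with $L=\operatorname{span}D$ has to be checked. It can hold even when 2-regularity fails in every direction of $D$.

*Example 5.1* Let
$$F(x)=\bigl((x_1-1)^2,\ (x_1-1)(x_2-1),\ -x_3\bigr),\qquad\bar x=(1,1,0).$$
This solution is not isolated, since $(1,s,0)$ is a solution for all $s\ge0$. We have
$$Ah=(-\eta_1,\,-\eta_2,\,-\xi_3-\eta_3,\ \eta_1,\ \eta_2,\ 0),\qquad T=\{h\mid\xi_3\ge0,\ \eta\ge0\}.$$
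So $\dim N=3$, and $D=\{h\mid\xi_3=0,\ \eta=0\}$ is a plane. None of (i)–(iii) holds.

For $\bar v\in D$, the last components of $Ah$ and $B(\bar v)h$ vanish for all $h$. Hence $\Phi$ is not 2-regular in any such direction. On the other hand, for $h\in D$,
$$B(\bar v)h=(2\bar\xi_1\xi_1,\ \bar\xi_1\xi_2+\bar\xi_2\xi_1,\ 0,0,0,0),$$
and this vector belongs to $\operatorname{im}A$ only if it is zero. Therefore (R) holds whenever $\bar\xi_1\ne0$.

Take any such unit direction $\bar v$. From feasible points close to $\bar u$ in a narrow cone around $\bar v$, the GN method and the methods of Corollary 4.1 converge to $\bar u$ with ratio 1/2.

## 6 Concluding remarks

Under (S) and (R), a polyhedral constraint never disturbs local convergence with ratio 1/2 around a tangent null direction. For general closed convex sets, the same is true under (F). If the tangent null directions lie on one line, finite curvature of a semialgebraic set may change the ratio, but it preserves convergence.

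Theorem 3.2 concerns one-step estimates for a whole class of mappings. It does not say that (F) is necessary for convergence for a particular $\Phi$. When $D$ has dimension at least two and (F) fails, Example 3.1 rules out a general convergence theorem, and we do not characterize the individual problems for which the solution still attracts the iterates. We also leave open whether convergence of the sets $P_t$ can be dropped from Theorem 3.3(b) if only convergence of the iterates is required.
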